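\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}

\title{Off-Diagonal Couplings: When Joint Wasserstein Distances Recover Posteriors in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional generative models for inverse problems are often trained with a Wasserstein distance between joint measures. This distance may move the observation, so it does not bound the distance between the posteriors. We determine when it recovers the posterior nevertheless, in the high-dimensional regime where only the error per coordinate is small. For noisy observations with finitely many values per coordinate, and for arbitrary priors and generators, a vanishing joint distance forces correct posterior marginals if and only if the problem is not at a first-order phase transition. Such transitions are rare, which gives a guarantee for every prior: for most numbers of random measurements, a joint error $\delta$ implies a posterior predictive error $O((\delta\log(1/\delta))^{1/4})$, independently of the dimension. This rate is optimal, including the logarithm. The whole posterior is recovered if and only if it has a conditional blowing-up property. For Gaussian noise and Lipschitz generators we obtain a dimension-free H\"older bound, which covers the posterior mean in compressed sensing.
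\end{abstract}

\section{Introduction}
A conditional generator turns an observation $Y$ into a sample $Z$ that should follow the posterior of the unknown $X$. Training data come from the joint measure, and so a natural loss is
$$W=W_1(P_{Y,X},P_{Y,Z}).$$
Chemseddine, Hagemann and Wald \cite{CHW} showed that this loss can be much smaller than the conditional Wasserstein distance
$$W_{1,Y}=\E_{y\sim P_Y}\big[W_1(P_{X|Y=y},P_{Z|Y=y})\big],$$
which is the cost of the best coupling that leaves $Y$ in place. They also looked for situations in which the ordinary loss suffices for posterior recovery. Their answers are cases in which the optimal coupling is diagonal in $Y$ or nearly so.

We give necessary and sufficient conditions for recovery in high dimensions. For an image with millions of pixels, the best one can expect from training is a small error \emph{per pixel}. A coupling of that quality may change thousands of entries of every observation, and it may choose them with knowledge of $X$. In general it has no mass on the diagonal. Moreover, realistic priors are singular and multimodal, and their posteriors need not be stable.

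We show that the joint loss still determines the posterior marginals, and thus the pixelwise means, variances and credible intervals that are reported in practice. The only obstruction can be read off from one monotone sequence. Suppose that $Y$ consists of $n$ random measurements, and let $h_k$ be the entropy of a new measurement given $k$ earlier ones. Let $\Err$ be the Hellinger error of the generator's prediction of a new measurement. We prove that every generator with $W\le\delta$ satisfies
\begin{equation}\label{eq:main}
\Err\le 3\sqrt{h_{n-\ell}-h_{n+\ell}}+5\sqrt{\frac n\ell\,\eta(\delta)},\qquad \eta(\delta):=\delta\Big(3+\log\frac1\delta\Big),
\end{equation}
for all $1\le \ell\le n$. A jump of $h_k$ within $o(n)$ steps of $n$ is called a first-order phase transition. If there is none, \eqref{eq:main} gives recovery. If there is one, we construct a generator with $W\to0$ whose predictions are wrong.

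The idea is to measure the displacement of the observation by its entropy. Two coupled observations carry the same information once their difference is known. That difference has little entropy, so it can affect only a few of the successive predictions made from either observation.

\paragraph{Contributions}
\begin{itemize}
\item We prove \eqref{eq:main} for every prior and every generator (Theorem~\ref{thm:main}). It yields a dimension-free rate for most $n$, and this rate is optimal (Corollary~\ref{cor:rate} and Proposition~\ref{prop:opt}).
\item We show that the joint distance controls the posterior marginals if and only if there is no phase transition. This holds for random measurements (Theorem~\ref{thm:iff}) and for fixed forward operators (Theorem~\ref{thm:fixed}).
\item We characterize when the joint distance controls $W_{1,Y}$ itself (Theorem~\ref{thm:full}).
\item We extend the guarantee to Gaussian noise and Lipschitz generators (Theorem~\ref{thm:gauss}).
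\end{itemize}

\paragraph{Related work}
Conditional Wasserstein distances are developed in \cite{CHW,CHSW,HHT}, and \cite{AHS} derives pointwise guarantees from a small value of $W_{1,Y}$. Known bounds of conditional by joint distances assume regularity of both conditional laws, or smooth them first. For the energy distance, \cite[Theorem 2]{HHA} obtains the exponent $1/(4(N+n+1))$ for $X\in\R^N$, $Y\in\R^n$ and H\"older conditional densities. Bounds for adapted Wasserstein distances are given in \cite{BLPW,AHP}. The recent paper \cite{MHST} obtains conditional guarantees from joint kernel losses, at rates that deteriorate with the dimension of $Y$. To our knowledge, none of these results applies to arbitrary priors at a fixed error per coordinate.

Yu and Zadik \cite{YZ} show that a jump of the minimum mean squared error rules out noise-stable estimators. Lemma~\ref{lem:stab} below is a converse of a stronger kind, since it gives stability under all small perturbations that preserve the law of the data.

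We borrow several ideas from information theory. Increments of mutual information along a sequence of measurements are used in \cite{RP}. Lemma~\ref{lem:side} is a variant of the pinning argument \cite{Mon,RT}. Bounding the entropy of an error pattern is the classical way to show that entropy is continuous in Ornstein's distance \cite{Shields}. Lemma~\ref{lem:hall} uses the second moment computation of the leftover hash lemma \cite{ILL}, and hiding bits with Hamming codes is standard in steganography \cite{Wes}. The condition in Theorem~\ref{thm:full} and the exhaustion step in its proof are conditional versions of the almost blowing-up property \cite{MS} and of extremality in ergodic theory, see \cite{Aus}.

\section{Background}
Let $X$ be a random element of a Polish space $(B,d)$ with $d\le1$. A measurement is specified by a parameter $a$ in a Polish space, and its outcome has law $\kappa_a(\cdot|X)$. The forward operator is a list $\ba=(a_1,\dots,a_n)$, independent of $X$. Given $\ba$ and $X$, the outcomes $Y=(Y_1,\dots,Y_n)$ are independent. Except in Section~\ref{sec:gauss} they are integers, such as gray values or photon counts. We write
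$$D_k=(a_j,Y_j)_{j\le k},\qquad \mu_k=P_{X|D_k},$$
so that $\mu_n$ is the posterior.

A \emph{generator} is an arbitrary Markov kernel $\nu_{\ba,y}$ to $B$, and $Z$ denotes a sample from $\nu_{\ba,Y}$. Its joint and conditional errors are
$$W=\inf\E\Big[\frac1n\|Y-Y'\|_1+d(X,Z)\Big],\qquad W_{1,Y}=\E\,W_1(\mu_n,\nu_{\ba,Y}).$$
The infimum runs over all $(\ba,Y,X,Y',Z)$ with $(\ba,Y,X)\sim P_{\ba,Y,X}$ and $(\ba,Y',Z)\sim P_{\ba,Y,Z}$. Thus $W$ is the ordinary joint Wasserstein distance for a known operator, averaged over the operator if it is random.

\begin{definition}
Consider a sequence of problems indexed by $n$, in which all spaces and laws may depend on $n$. The joint distance \emph{controls} an error if this error tends to zero for every sequence of generators with $W\to0$.
\end{definition}

A fixed weight $\beta$ on the observation, as used in \cite{CHW}, does not affect this notion.

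We write $H$ and $I$ for entropy and mutual information, and $\|\cdot\|$ for the $L^2$ norm of a random variable. The Hellinger distance, given by $\He^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, is a metric whose square is jointly convex. It satisfies $\TV^2\le\He^2\le\min\{2\,\TV,\KL\}$.

\paragraph{Random measurements}
Except in Section~\ref{sec:fixed}, the parameters $a_1,a_2,\dots$ are i.i.d.\ with law $\lambda$. This is the usual model for statistical inverse problems \cite{Nickl}. It includes inpainting, compressed sensing, phase retrieval and tomography with random rays. A measure $\mu$ on $B$ predicts that a new measurement has the law
$$K\mu(\mathrm da,\mathrm dy)=\lambda(\mathrm da)\int\kappa_a(\mathrm dy|x)\,\mu(\mathrm dx).$$
We set $\rho(\mu,\nu)=\He(K\mu,K\nu)$ and define the \emph{predictive error}
$$\Err=\|\rho(\mu_n,\nu_{\ba,Y})\|.$$
We assume that $d$ is scaled so that $\TV(K\delta_x,K\delta_{x'})\le d(x,x')$. Then
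\begin{equation}\label{eq:rhoW}
\rho^2(\mu,\nu)\le2W_1(\mu,\nu).
\end{equation}
Finally let $h_k=H(Y_{k+1}|a_{k+1},D_k)$, and assume $h_0<\infty$. The measurements are i.i.d.\ given $X$, so for $k\le m$
\begin{equation}\label{eq:mono}
h_k-h_m=\E\,\KL(K\mu_m,K\mu_k)\ge\|\rho(\mu_m,\mu_k)\|^2 .
\end{equation}
In particular $h_k$ is nonincreasing.

\begin{remark}\label{rem:pixel}
Let $X$ be an image with $N$ pixels and finitely many gray values, and let $d$ be the fraction of differing pixels. Suppose that a measurement passes a uniformly chosen pixel through a stochastic matrix $\kappa$ with linearly independent rows. Then $c_\kappa\overline W_Y^2\le\Err^2\le2\overline W_Y$ with $c_\kappa>0$, where
$$\overline W_Y=\frac1N\sum_{i=1}^N\E\,\TV(P_{X_i|D_n},P_{Z_i|D_n}).$$
This is the average conditional Wasserstein distance of a pixel, for the discrete metric, given the whole observation. Hence controlling $\Err$ is the same as recovering the posterior marginals.
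\end{remark}

\section{A Simple Example}\label{sec:ex}
We first show why one has to look at marginals. Let $B=\{0,1\}^N$ with $N=20n$ and the normalized Hamming distance. A measurement returns a uniformly chosen pixel, flipped with probability $1/4$.

For large $N$, the Gilbert--Varshamov bound gives a linear code $\mathcal C$ of dimension $N/2$ whose dual has minimum distance larger than $N/10$. Any $2n$ coordinates of a uniform codeword are then independent fair bits. Let $T$ be a fair bit. Let $X$ be uniform on $B$ if $T=0$, and uniform on $\mathcal C$ if $T=1$. Then $T$ is independent of $D_n$, so
$$\mu_n=\tfrac12(\mu^0+\mu^1),\qquad \mu^t=P_{X|D_n,T=t}.$$

Consider the generator that computes the parity $t(Y)$ of $Y_1,\dots,Y_k$ and samples from $\mu^{t(Y)}$. The law of $(\ba,Y,Z,t(Y))$ has density $2\cdot1_{\{t(Y)=T\}}$ with respect to that of $(\ba,Y,X,T)$. After integrating out $Y_1,\dots,Y_k$, this density is $1\pm2^{-k}$. With $k=\lceil\log_2n\rceil$ we get
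$$W\le k/n+2^{-k}\to0 .$$
On the other hand, a volume bound shows that a uniform point $X^0$ of $B$ has distance at least $1/10$ from $\mathcal C$ with probability $1-o(1)$. Therefore
$$W_{1,Y}=\tfrac12\E\,W_1(\mu^0,\mu^1)\ge\tfrac12\E\,d(X^0,\mathcal C)\ge\tfrac1{20}-o(1).$$

The generator invents the value of $T$ from the noise, and the joint distance does not notice. Yet its law on any $n$ pixels is exactly right. The next section shows that the correctness of the marginals is a general phenomenon.

\section{Recovery of Posterior Marginals}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $0<\delta<1/2$ and $1\le\ell\le n$. Then every generator with $W\le\delta$ satisfies \eqref{eq:main}.
\end{theorem}

A coupling can hide a posterior error in two ways. The displacement of $Y$ can carry information about $X$, and it can lead to an observation with a different posterior. We treat these in two lemmas.

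\begin{lemma}\label{lem:side}
Let $S$ be any random variable, jointly distributed with $(D_n,X)$, and let $\tilde\mu=P_{X|D_n,S}$. Then
$$\|\rho(\mu_n,\tilde\mu)\|^2\le h_n-h_{n+\ell}+\frac1\ell I(X;S|D_n).$$
\end{lemma}
\begin{proof}
Draw $\ell$ further measurements $(\ba^+,Y^+)$, independently of $(D_n,S)$ given $X$. Put $\tilde h=H(Y_{n+1}|a_{n+1},D_n,S)$. Data processing, the chain rule and subadditivity of entropy give
\begin{align*}
I(X;S|D_n)&\ge H(Y^+|\ba^+,D_n)-H(Y^+|\ba^+,D_n,S)\\
&\ge\sum_{k=n}^{n+\ell-1}h_k-\ell\tilde h\ge\ell\,(h_{n+\ell}-\tilde h).
\end{align*}
The claim follows, because $\|\rho(\mu_n,\tilde\mu)\|^2\le\E\,\KL(K\tilde\mu,K\mu_n)=h_n-\tilde h$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $(\ba,Y')$ have the same law as $(\ba,Y)$, and let $S=Y'-Y$ satisfy $\E\|S\|_1\le\delta n$ with $0<\delta<1/2$. Let $\mu'_k$ be the posterior evaluated at $D'_k=(a_j,Y'_j)_{j\le k}$. Then $H(S)\le n\eta(\delta)$ and
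$$\|\rho(\mu_n,\mu_n')\|\le2\sqrt{h_{n-\ell}-h_n}+3\sqrt{n\eta(\delta)/\ell}.$$
\end{lemma}
\begin{proof}
Write $\eta=\eta(\delta)$. We compare the law of $S$ with the $n$-fold product of the probability weights $\frac{1-\delta}{1+\delta}\delta^{|s|}$ on $\mathbb Z$. This gives
\begin{equation}\label{eq:HS}
H(S)\le n\log\frac{1+\delta}{1-\delta}+n\delta\log\frac1\delta\le n\eta .
\end{equation}
For $k<n$, the pairs $(D_k,S)$ and $(D'_k,S)$ generate the same $\sigma$-algebra. Let $\Theta_k$ and $\Theta'_k$ be the conditional laws of $(a_{k+1},Y_{k+1})$ and $(a_{k+1},Y'_{k+1})$ given this $\sigma$-algebra. They agree on the event $S_{k+1}=0$, so
$$\sum_{k<n}\E\,\He^2(\Theta_k,\Theta_k')\le2n\delta\le n\eta .$$
The conditional law of $(a_{k+1},Y_{k+1})$ given $D_k$ alone is $K\mu_k$. By the chain rule,
$$\sum_{k<n}\E\,\He^2(\Theta_k,K\mu_k)\le\sum_{k<n}I(a_{k+1},Y_{k+1};S|D_k)=I(D_n;S)\le n\eta .$$
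Since $D_n'$ has the law of $D_n$, the same bound holds for $\Theta'_k$ and $K\mu_k'$.

Now choose $k$ uniformly from $\{n-\ell,\dots,n-1\}$, independently of everything else, and apply the triangle inequality in $L^2$ along
$$K\mu_n,\quad K\mu_k,\quad\Theta_k,\quad\Theta'_k,\quad K\mu_k',\quad K\mu_n'.$$
By \eqref{eq:mono}, the first and last steps each cost at most $\sqrt{h_{n-\ell}-h_n}$. Each of the other three costs at most $\sqrt{n\eta/\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By continuity of $\eta$, we may assume that some coupling $(\ba,Y,X,Y',Z)$ has cost at most $\delta$. Let $S=Y'-Y$, and let $\tilde\mu$ and $\tilde\nu$ be the conditional laws of $X$ and $Z$ given $(D_n,S)$. Since $D_n'$ is a function of $(D_n,S)$, we have $\nu_{\ba,Y'}=\E[\tilde\nu|D_n']$. Convexity of $\rho^2$ yields
$$\Err\le\|\rho(\mu_n',\tilde\nu)\|\le\|\rho(\mu_n',\mu_n)\|+\|\rho(\mu_n,\tilde\mu)\|+\|\rho(\tilde\mu,\tilde\nu)\|.$$
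Lemma~\ref{lem:stab} bounds the first term. By Lemma~\ref{lem:side} and \eqref{eq:HS}, the second is at most $\sqrt{h_n-h_{n+\ell}}+\sqrt{n\eta(\delta)/\ell}$. By \eqref{eq:rhoW}, the square of the third is at most $2\,\E\,d(X,Z)\le\eta(\delta)$. Adding the three bounds gives \eqref{eq:main}.
\end{proof}

A bounded monotone sequence cannot be steep in many places. This removes the dependence on the prior.

\begin{corollary}\label{cor:rate}
Fix a prior, a measurement model, $n_0\in\mathbb N$ and $\varepsilon>0$. For all but at most $\varepsilon n_0$ integers $n\in[n_0,2n_0]$ the following holds. For all $\delta\in[1/n_0,1/2)$, every generator with $W\le\delta$ satisfies
\begin{equation}\label{eq:rate}
\Err\le9\big(1+\sqrt{h_0/\varepsilon}\big)\,\eta(\delta)^{1/4}.
\end{equation}
If the outcomes take $q$ values, then $h_0\le\log q$.
\end{corollary}
\begin{proof}
Call $n$ bad if $h_{n-\ell}-h_{n+\ell}>4h_0\ell/(\varepsilon n_0)$ for some $1\le\ell\le n$. The corresponding intervals $[n-\ell,n+\ell)$ cover the bad integers in $[n_0,2n_0]$. A minimal subcover contains each point at most twice, so the decrements of $h$ over its intervals sum to at most $2h_0$. Hence their lengths sum to at most $\varepsilon n_0$.

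Let $n$ be good. Since $\Err\le\sqrt2$, we may assume $\eta=\eta(\delta)<1$. Then $\ell=\lceil n_0\sqrt\eta\rceil$ satisfies $\ell\le n$ and $\ell\le2n_0\sqrt\eta$. For this $\ell$, the right side of \eqref{eq:main} is at most that of \eqref{eq:rate}.
\end{proof}

\section{Phase Transitions and Hallucinating Generators}\label{sec:lower}
For the converse we need some noise in the measurements:
\begin{itemize}
\item[(N)] The outcomes lie in $\{0,\dots,q-1\}$ and $\kappa_a(y|x)\le p<1$, where $q$ and $p$ do not depend on $n$.
\end{itemize}

\begin{theorem}\label{thm:iff}
For a sequence of problems satisfying \textup{(N)}, the joint distance controls $\Err$ if and only if there is no phase transition, that is,
\begin{equation}\label{eq:nopt}
h_{n-\ell_n}-h_{n+\ell_n}\to0\qquad\text{for every sequence }\ell_n=o(n).
\end{equation}
\end{theorem}

Up to an additive constant, $h_k$ is the increment of $I(X;D_k)$. So \eqref{eq:nopt} says that the mutual information has no kink. Kinks do occur, for instance in compressed sensing and generalized linear models \cite{RP,BKMMZ}.

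The example of Section~\ref{sec:ex} satisfies \eqref{eq:nopt}. Indeed, for $k<2n$ its entropies $h_k$ are those of independent pixels, whose decrements are at most $(\log2)/N$. Thus $\Err$ cannot be replaced by $W_{1,Y}$ in the theorem.

The main step extends that example. A generator can pretend to know any side information of few bits, at a small joint cost. The lemma holds for deterministic operators as well.

\begin{lemma}\label{lem:hall}
Partition $\{0,\dots,q-1\}^n$ into cells of $\ell^1$-diameter at most $tn$, and let $[Y]$ be the cell of $Y$. Suppose that $P(Y=y\,|\,\ba,X,[Y])\le\theta$ almost surely for all $y$. Let $S$ be any random variable with at most $L$ values, and let $\tilde\mu=P_{X|D_n,S}$. Assume $\gamma:=(\theta L)^{1/4}\le1$. Then for every measurable function $\phi$ with values in $[0,2]$ there is a generator with
$$W\le t+q\gamma\qquad\text{and}\qquad\E\,\phi(\mu_n,\nu_{\ba,Y})\ge\E\,\phi(\mu_n,\tilde\mu)-\gamma .$$
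\end{lemma}
\begin{proof}
Let $\omega=(\omega_y)$ be independent uniform variables on $[0,1]$, one for each $y$. Let $s(\ba,y)$ be the $\omega_y$-quantile of $P_{S|\ba,Y=y}$, and put
$$\nu^\omega_{\ba,y}=P_{X|\ba,\,Y=y,\,S=s(\ba,y)}.$$
The average of $\E\,\phi(\mu_n,\nu^\omega_{\ba,Y})$ over $\omega$ is $\E\,\phi(\mu_n,\tilde\mu)$.

The density of $P_{\ba,Y,Z}$ with respect to $P_{\ba,Y,X}$ is $R=P(s|\ba,y,x)/P(s|\ba,y)$, evaluated at $s=s(\ba,y)$. Almost everywhere $\E_\omega R=1$, and
$$\E\,\E_\omega R^2=\sum_s\E\,\frac{P(s|\ba,Y,X)^2}{P(s|\ba,Y)}\le\sum_s\E\,\frac{P(s|\ba,Y,X)}{P(s|\ba,Y)}\le L,$$
where $0/0=0$. The density of $P_{\ba,[Y],Z}$ with respect to $P_{\ba,[Y],X}$ is $\bar R=\E[R\,|\,\ba,[Y],X]$. As a function of $\omega$, it is an average of independent variables with weights at most $\theta$. Hence $\E_\omega\E(\bar R-1)^2\le\theta L$.

The total variation distance $\frac12\E|\bar R-1|$ therefore has mean at most $\gamma^2/2$. It exceeds $\gamma$ with probability at most $\gamma/2$. Since $0\le\phi\le2$, some $\omega$ outside this event satisfies the second claim. For this $\omega$, couple $([Y],X)$ and $([Y'],Z)$ maximally given $\ba$. The cost is at most $t$ when they agree and at most $q$ otherwise.
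\end{proof}

Under (N) we can use the cells that fix all but the first $k$ outcomes. They have
\begin{equation}\label{eq:cells}
t=qk/n,\qquad\theta=p^k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If \eqref{eq:nopt} holds and $W\le\delta_n\to0$, then Theorem~\ref{thm:main} with $\ell_n=\lceil n\sqrt{\eta(\delta_n)}\rceil$ gives $\Err\to0$.

Conversely, suppose that the joint distance controls $\Err$, and let $1\le\ell=o(n)$. The generator $\mu_{n-\ell}$ ignores the last $\ell$ outcomes and has $W\le q\ell/n$. Hence $\|\rho(\mu_n,\mu_{n-\ell})\|\to0$.

Next fix values of $a_{n+1},\dots,a_{n+\ell}$ for which the conditional expectation of $\rho^2(\mu_n,\mu_{n+\ell})$ is at least its mean. Apply Lemma~\ref{lem:hall} with $S=(Y_{n+1},\dots,Y_{n+\ell})$, with $\phi=\rho^2$, and with the cells \eqref{eq:cells} for $k=\lceil\sqrt{n\ell}\rceil$. Here $t\to0$ and $\theta L=p^kq^\ell\to0$. We obtain generators with $W\to0$ and $\Err^2\ge\|\rho(\mu_n,\mu_{n+\ell})\|^2-o(1)$. Hence also $\|\rho(\mu_n,\mu_{n+\ell})\|\to0$.

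The function $u\mapsto-u^2\log u^2$ is $2$-Lipschitz on $[0,1]$. So the entropy of a law on $q$ points is $2\sqrt q$-Lipschitz for the Hellinger distance, and
$$h_{n-\ell}-h_{n+\ell}\le2\sqrt q\,\|\rho(\mu_{n-\ell},\mu_{n+\ell})\|\to0 .$$
\end{proof}

A problem with many small phase transitions shows that the rate in Corollary~\ref{cor:rate} is optimal. The proof is in Appendix~\ref{app:opt}.

\begin{proposition}\label{prop:opt}
There are universal $c,\delta_0>0$ such that for all $0<\delta<\delta_0$ and all sufficiently large $n_0$, some problem with binary outcomes has the following property. For every $n\in[n_0,2n_0]$ there is a generator with $W\le\delta$ and $\Err\ge c\,\eta(\delta)^{1/4}$.
\end{proposition}

\section{Fixed Forward Operators}\label{sec:fixed}
We now consider a deterministic operator $f=(f_1,\dots,f_n):B\to U^n$, where $B$ and $U$ are finite. The outcome $Y_i\in\{0,\dots,q-1\}$, $q\ge2$, has law $\kappa(\cdot|f_i(X))$. The stochastic matrix $\kappa$ does not depend on $n$, and it has positive entries and linearly independent rows. In particular (N) holds. We assume that $d(x,x')$ is at least the fraction of indices with $f_i(x)\ne f_i(x')$. We write $\mu_y=P_{X|Y=y}$.

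\subsection{Marginals}
Here the marginal error is
$$\overline W_Y=\frac1n\sum_{i=1}^n\E\,\TV(P_{f_i(X)|Y},P_{f_i(Z)|Y}).$$
In denoising, $f$ is the identity and these are the pixel marginals. Patches of a fixed size are covered by regarding each patch as one symbol.

For an observation $O$, let $p_i(O)\in\R^U$ be the conditional law of $f_i(X)$. With the unit vectors $e_u$ of $\R^U$, the minimum mean squared error of $O$ is
$$\frac1n\sum_i\E|e_{f_i(X)}-p_i(O)|^2.$$
Let $M(-r)$ be its value when each $Y_i$ is erased independently with probability $r$. Let $M(r)$ be its value when each coordinate is measured a second time independently with probability $r$.

\begin{theorem}\label{thm:fixed}
Let $0<\delta,r<1/2$. Every generator with $W\le\delta$ satisfies
$$\overline W_Y\le C\Big(\sqrt{M(-r)-M(r)}+\sqrt{\eta(\delta)/r}\Big),$$
where $C$ depends only on $\kappa$. The joint distance controls $\overline W_Y$ if and only if $M(-r_n)-M(r_n)\to0$ for every sequence $r_n\to0$.
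\end{theorem}

The condition is again generic, now in the noise level. An example of the families below is impulse noise, which replaces a symbol by a uniform one with probability $s$.

\begin{proposition}\label{prop:generic}
Let $\kappa_s$, $0<s<1$, be matrices as above. Suppose that for $s<s'$ we have $\kappa_{s'}=\kappa_sR$ for some stochastic matrix $R$ with positive entries. Then every sequence of priors and operators has a subsequence along which the joint distance controls $\overline W_Y$ for all but countably many $s$.
\end{proposition}

Both results are proved in Appendix~\ref{app:fixed}.

\subsection{The Whole Posterior}
Control of $W_{1,Y}$ requires more. Sets that are not exponentially unlikely under nearby observations must be close to each other. For $E,E'\subset B$ we write $d(E,E')=\min\{d(x,x'):x\in E,\,x'\in E'\}$.

\begin{theorem}\label{thm:full}
The joint distance controls $W_{1,Y}$ if and only if the following conditional blowing-up property holds. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, there are sets $G_y\subset B$ with $P(X\in G_Y)\ge1-\varepsilon$ and
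$$d(E,E')\le\varepsilon$$
whenever $\|y-y'\|_1\le cn$, $E\subset G_y$, $E'\subset G_{y'}$ and $\mu_y(E),\mu_{y'}(E')\ge e^{-cn}$.
\end{theorem}
\begin{proof}
First we show sufficiency. Take couplings of cost $\delta\to0$, and let $S=Y'-Y$ and $\tilde\mu=P_{X|Y,S}$. As in the proof of Theorem~\ref{thm:main}, convexity gives
$$W_{1,Y}\le\E\,W_1(\tilde\mu,\mu_{Y'})+\delta .$$
By \eqref{eq:HS}, $\E\,\KL(\tilde\mu,\mu_Y)\le H(S)=o(n)$. Hence, with probability at least $1-2\sqrt\varepsilon-o(1)$,
$$\tilde\mu(G_Y^c)\le\sqrt\varepsilon,\quad\mu_{Y'}(G_{Y'}^c)\le\sqrt\varepsilon,\quad\|S\|_1\le cn,\quad\KL(\tilde\mu,\mu_Y)+\log2\le\sqrt\varepsilon\,cn .$$

Suppose that this event occurs and that $W_1(\tilde\mu,\mu_{Y'})>2u$, where $u=2\sqrt\varepsilon$. Then no coupling of these two measures has $P(d>u)\le u$. By Strassen's theorem \cite{Str}, some set $F$ satisfies $\tilde\mu(F)>\mu_{Y'}(F^u)+u$, where $F^u$ is its closed $u$-neighborhood. The sets $E=F\cap G_Y$ and $E'=G_{Y'}\setminus F^u$ satisfy
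$$d(E,E')>\varepsilon,\qquad\tilde\mu(E)\ge\sqrt\varepsilon,\qquad\mu_{Y'}(E')\ge\sqrt\varepsilon .$$
Data processing gives $\tilde\mu(E)\log(1/\mu_Y(E))\le\KL(\tilde\mu,\mu_Y)+\log2$, so $\mu_Y(E)\ge e^{-cn}$. For large $n$ this contradicts the property. Thus $\limsup W_{1,Y}\le6\sqrt\varepsilon$ for every $\varepsilon$.

Now we show necessity. By a diagonal argument, there is $t_0>0$ such that for large $n$, every generator with $W\le t_0$ has $W_{1,Y}\le\varepsilon^2/100$. Choose $0<c<\min\{t_0,\,t_0\log(1/p)/(2q)\}$.

\emph{Concentration.} For each $y$, choose a maximal family of disjoint sets $E$ with
$$\mu_y(E)\ge e^{-cn}\qquad\text{and}\qquad W_1(\mu_y(\cdot|E),\mu_y)>\varepsilon/3.$$
Let $G'_y$ be the complement of their union. Let $S$ be the index of the set in the family of $Y$ that contains $X$, or $0$ if $X\in G'_Y$. It takes at most $e^{cn}+1$ values. Apply Lemma~\ref{lem:hall} with $\phi=W_1$ and the cells \eqref{eq:cells} for $k=\lfloor t_0n/(2q)\rfloor$. Here $\gamma\to0$, so for large $n$ we get a generator with $W\le t_0$ and $W_{1,Y}\ge\frac\varepsilon3P(X\notin G_Y')-o(1)$. Hence $P(X\notin G'_Y)\le\varepsilon/2$ for large $n$.

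\emph{Stability.} Call $y,y'$ adjacent if $\|y-y'\|_1\le cn$ and $W_1(\mu_y,\mu_{y'})>\varepsilon/3$. Go through the observations in order of decreasing probability, and make each one a center or a leaf of an earlier center. A center $y$ is full if its leaves have total probability at least $P_Y(y)$. An observation becomes a leaf of an adjacent center that is not yet full, if there is one. Otherwise it becomes a center.

At the end, the centers that are not full are pairwise nonadjacent. All other observations have total probability at most $2P_Y(\text{leaves})$. Moreover, by the ordering, the leaves of a center $y$ have total probability at most $2P_Y(y)$.

We can therefore couple $P_Y$ with itself by exchanging the mass $P_Y(y')/2$ between each leaf $y'$ and its center $y$, and leaving the rest in place. Draw $(Y,Y')$ from this coupling and then $Z=X\sim\mu_Y$. The generator $P_{Z|Y'}$ has $W\le c\le t_0$, and at a leaf it equals $\frac12(\mu_y+\mu_{y'})$. Thus $\frac\varepsilon6P_Y(\text{leaves})\le\varepsilon^2/100$.

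Put $G_y=G_y'$ if $y$ is a center that is not full, and $G_y=\emptyset$ otherwise. Then $P(X\in G_Y)\ge1-\varepsilon$. For $E,E'$ as in the statement, maximality and nonadjacency give
$$d(E,E')\le W_1\big(\mu_y(\cdot|E),\mu_{y'}(\cdot|E')\big)\le\varepsilon/3+\varepsilon/3+\varepsilon/3 .$$
\end{proof}

\begin{remark}
The property holds with $G_y=B$ if the posteriors satisfy a transport inequality $W_1^2(\cdot,\mu_y)\le C\,\KL(\cdot,\mu_y)/n$, uniformly in $y$ and $n$. Indeed, $\KL(\mu_y(\cdot|E),\mu_y)\le cn$, and positivity of $\kappa$ gives $\KL(\mu_y,\mu_{y'})\le C_\kappa\|y-y'\|_1$.
\end{remark}

\section{Gaussian Noise}\label{sec:gauss}
We return to random measurements and let $Y_j=f(X,a_j)+\xi_j$ with standard normal noise. The definitions of $W$ and $\Err$ and the scaling of $d$ are unchanged. A generator can now use the fine digits of $Y$ as an unlimited source of randomness, compare \cite{OME}. We rule this out by assuming
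\begin{equation}\label{eq:lip}
W_1(\nu_{\ba,y},\nu_{\ba,y'})\le\Lambda\|y-y'\|_\infty .
\end{equation}
This is weaker than a Lipschitz bound in $\|y-y'\|_2/\sqrt n$. We assume no regularity of the true posterior.

\begin{theorem}\label{thm:gauss}
Let $\E f(X,a_1)^2\le R^2$, $\varepsilon>0$ and $\delta\in[1/n_0,1/4]$. For all but at most $\varepsilon n_0$ integers $n\in[n_0,2n_0]$, every generator with \eqref{eq:lip} and $W\le\delta$ satisfies
$$\Err\le C\,(1+\sqrt\Lambda)\,\delta^{1/6}\log(1/\delta),$$
where $C$ depends only on $R$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Let $\tau=\delta^{1/3}$. By enlarging $C$ we may assume $\eta(\tau^2)<1$. Add an independent uniform offset $u_j\in[0,1]$ to each parameter $a_j$, and round the outcome to $\hat Y_j=\lfloor Y_j/\tau+u_j\rfloor$. Hats will refer to this integer-valued problem. An integer variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, so $\hat h_0\le C\log(1/\delta)$.

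Given $(X,a_j,u_j,\hat Y_j)$, the law of $Y_j$ is a Gaussian restricted to an interval of length $\tau$. Its log-density has oscillation at most $\tau(|\xi_j|+1)$. By Hoeffding's lemma, a log-likelihood ratio with oscillation $b$ gives a divergence of at most $b^2/8$. So the expected divergence from the uniform law on the interval is at most $\tau^2/2$, for every value of $X$. This has two consequences:
$$I(X;Y|\hat D_n)\le n\tau^2/2\qquad\text{and}\qquad\rho\le\hat\rho+\sqrt2\,\tau .$$
For the second, note that $K\mu$ is within Hellinger distance $\tau/\sqrt2$ of the image of $\hat K\mu$ under the kernel that draws a uniform point of the interval and forgets the offset.

Let $\hat\nu=P_{Z|\hat D_n}$. By \eqref{eq:lip} we have $W_1(\hat\nu,\nu_{\ba,Y})\le\Lambda\tau$. Round both observations of a coupling with the same offsets. Then $\E|\hat Y_j-\hat Y_j'|=\E|Y_j-Y_j'|/\tau$, so $\hat\nu$ has joint error at most $\delta/\tau=\tau^2$. The triangle inequality and \eqref{eq:rhoW} give
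$$\Err\le\sqrt2\,\tau+\|\hat\rho(\mu_n,\hat\mu_n)\|+\|\hat\rho(\hat\mu_n,\hat\nu)\|+\sqrt{2\Lambda\tau}.$$
Both middle terms are at most the right side of \eqref{eq:main} for the rounded problem with joint error $\tau^2$. For the first this is Lemma~\ref{lem:side} with $S=Y$, and for the second it is Theorem~\ref{thm:main}. By the proof of Corollary~\ref{cor:rate}, both are at most $9(1+(\hat h_0/\varepsilon)^{1/2})\,\eta(\tau^2)^{1/4}$ for all but $\varepsilon n_0$ values of $n$. This gives the claim.
\end{proof}

\begin{remark}
Consider compressed sensing, $f(x,a)=\langle a,x\rangle$, with standard Gaussian rows. Let $B$ be the ball of radius $R$ in $\R^N$ and $d(x,x')=\min\{1,|x-x'|\}$. For a unit vector $e$, the function $\langle a,e\rangle y$ has mean $\int\langle e,x\rangle\,\mathrm d\mu$ under $K\mu$ and second moment at most $3R^2+1$. By Cauchy--Schwarz,
$$\big\|\E[X|D_n]-\E[Z|D_n]\big\|\le2\sqrt{3R^2+1}\;\Err .$$
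So Theorem~\ref{thm:gauss} bounds the error of the posterior mean of the whole signal, including its component in the null space of the operator. The bound is the same for all priors on $B$ and all ratios $n/N$.
\end{remark}

\section{Conclusions}
For observations with finitely many values per coordinate, we characterized when training with the joint Wasserstein distance recovers the posterior in high dimensions. The marginals are recovered exactly when there is no first-order phase transition. The whole posterior is recovered exactly when it has the conditional blowing-up property. Neither conclusion needs the optimal coupling to be diagonal, and we did not characterize when it is.

For Gaussian noise we proved only the positive direction, and we do not know the optimal exponent. Our guarantees are averages over the observation. They concern the population loss, and we did not study how to minimize it from samples.

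\appendix
\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
We use the coding theorem for random linear codes and its strong converse \cite{Gal}, in the following form. Encode a uniform $k$-bit message with a known, uniformly random $n'\times k$ matrix over $\mathbb F_2$, and flip each bit with probability $1/4$. Let $C_0\in(0,1)$ be the capacity of this channel in bits, and fix $\alpha>0$. As $n'\to\infty$, the success probability of the best decoder tends to $1$ if $k\le(C_0-\alpha)n'$, and to $0$ if $k\ge(C_0+\alpha)n'$. This probability is the expected largest atom of the posterior.

\begin{proof}
Fix a small $\delta$, write $\eta=\eta(\delta)$, and let $n_0\to\infty$. All estimates will be uniform in $n\in[n_0,2n_0]$. Every outcome will be a bit flipped with probability $1/4$.

\emph{The cells.} Choose $m=2^s-1\in[4/\delta,9/\delta]$. The balls of radius one around the words of the Hamming code partition $\{0,1\}^m$. Split the outcomes into $\lfloor n/m\rfloor$ groups of length $m$ and a remainder. A cell prescribes one ball for each group and fixes the remainder. We can then take $t=2/m\le\delta/2$ in Lemma~\ref{lem:hall}. Given $(\ba,X)$, the probabilities of two points in one ball differ by a factor of at most $9$. So we can take
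$$\theta=(9/m)^{\lfloor n/m\rfloor}\le2^{-2c_1\eta n_0}$$
with a universal $c_1>0$. Thus the lemma applies with $\gamma\to0$ to any $S$ of at most $c_1\eta n_0$ bits.

\emph{The problem.} Let $J=\lceil\sqrt{7/(c_1\eta)}\rceil$. Let $X$ consist of $J$ independent blocks, where $X^i$ is uniform on $\mathbb F_2^{k_i}$ and
$$k_i=\Big\lceil\frac{C_0n_0}J\Big(1+\frac{3i}J\Big)\Big\rceil .$$
Let $d$ be the fraction of differing blocks. A measurement chooses $i$ and $v\in\mathbb F_2^{k_i}$ uniformly and returns the noisy bit $\langle v,X^i\rangle$. For each $n\in[n_0,2n_0]$ there is a block $i$ with
$$\frac{3C_0n_0}{J^2}\le k_i-\frac{C_0n}J\le\frac{6C_0n_0}{J^2}+1 .$$
Let $S$ consist of the first $\lfloor7n_0/J^2\rfloor\le c_1\eta n_0$ bits of $X^i$. For small $\delta$ the block has that many bits.

\emph{The error.} With probability tending to one, block $i$ receives $n/J+o(n_0)$ measurements. Its rate is thus above capacity by a fixed margin, and it is below capacity by a fixed margin once $S$ is known. So the largest atom of the law of $X^i$ tends in probability to $0$ under $\mu_n$ and to $1$ under $\tilde\mu$.

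A law $\pi$ of $X^i$ predicts the outcome $0$ with probability $\frac12+\frac14\hat\pi(v)$, where $\hat\pi(v)=\sum_x\pi(x)(-1)^{\langle v,x\rangle}$. Parseval's identity gives $\E_v\hat\pi(v)^2\le\max\pi$, and clearly $|\hat\pi(v)|\ge2\max\pi-1$. Hence, on block $i$, the total variation distance between the two predictions tends to $1/4$ in probability. It follows that
$$\|\rho(\mu_n,\tilde\mu)\|^2\ge\frac1{16J}-o(1).$$
Lemma~\ref{lem:hall} with $\phi=\rho^2$ now gives a generator with $W\le\delta$ and $\Err^2\ge1/(32J)\ge c^2\sqrt\eta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:fixed} and Proposition~\ref{prop:generic}}\label{app:fixed}
For a family $(v_i)$ of random vectors we write $\|v_i\|_*^2=\frac1n\sum_i\E|v_i|^2$. The constants $C$ depend only on the noise matrices. Since the rows of $\kappa$ are linearly independent, any two laws on $U$ satisfy
\begin{equation}\label{eq:inj}
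|\pi-\pi'|\le C\,\He(\pi\kappa,\pi'\kappa).
\end{equation}
Also, $p_i(O)$ is an orthogonal projection of $e_{f_i(X)}$. So if $O'$ contains $O$, then $\E|p_i(O')-p_i(O)|^2$ is the decrease of the mean squared error of coordinate $i$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
As before, take a coupling of cost at most $\delta$. Put $S=Y'-Y$ and $\eta=\eta(\delta)$, so that $H(S)\le n\eta$ by \eqref{eq:HS}.

\emph{Side information.} Draw a second observation $\tilde Y$, independently of $(Y,S)$ given $X$, and reveal each of its entries with probability $r$. Let $O_i$ consist of $Y$ and the revealed entries with index smaller than $i$. The chain rule gives
$$r\sum_iI(\tilde Y_i;S|O_i)\le H(S).$$
With \eqref{eq:inj} we get $\|p_i(O_i,S)-p_i(O_i)\|_*^2\le C\eta/r$. Moreover $\|p_i(O_i)-p_i(Y)\|_*^2\le M(0)-M(r)$. Taking conditional expectations given $(Y,S)$ yields
\begin{equation}\label{eq:f1}
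\|p_i(Y,S)-p_i(Y)\|_*\le C\sqrt{\eta/r}+\sqrt{M(0)-M(r)}.
\end{equation}

\emph{Stability.} For an index set $A$, let $p_i^A(y)$ be the law of $f_i(X)$ given $Y_A=y_A$. We omit $A$ when it contains all indices, so $p_i(Y')$ is the true posterior marginal evaluated at $Y'$. Now let $A$ contain each index with probability $1-r$, independently of everything else, and put
$$A_i=(A\cup\{1,\dots,i-1\})\setminus\{i\}.$$
For fixed $A$, the chain rule gives $\sum_{i\notin A}I(Y_i;S|Y_{A_i})\le H(S)$. The set $A_i$ is independent of the event $i\notin A$, so
$$\sum_iI(Y_i;S\,|\,A_i,Y_{A_i})\le n\eta/r.$$
The same holds for $Y'$. The conditional laws of $Y_i$ and $Y_i'$ given $(A_i,Y_{A_i},S)$ agree when $S_i=0$. As in Lemma~\ref{lem:stab}, we conclude that
$$\big\|\He\big(p_i^{A_i}(Y)\kappa,\;p_i^{A_i}(Y')\kappa\big)\big\|_*\le3\sqrt{\eta/r}.$$
The law $p_i^{A_i\cup\{i\}}(y)$ arises from $p_i^{A_i}(y)$ by a Bayes update with the outcome $y_i$. This update is Lipschitz because $\kappa$ is positive. Using \eqref{eq:inj} and $\sum_iP(S_i\ne0)\le n\delta$, we get
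$$\|p_i^{A_i\cup\{i\}}(Y)-p_i^{A_i\cup\{i\}}(Y')\|_*\le C\sqrt{\eta/r}.$$
The set $A_i\cup\{i\}$ contains $A\cup\{i\}$, which has the law of $A$ conditioned on $i\in A$. Therefore
$$\|p_i(Y)-p_i^{A_i\cup\{i\}}(Y)\|_*^2\le\frac{M(-r)-M(0)}{1-r},$$
and likewise for $Y'$. Altogether,
\begin{equation}\label{eq:f2}
\|p_i(Y)-p_i(Y')\|_*\le C\sqrt{\eta/r}+3\sqrt{M(-r)-M(0)}.
\end{equation}
Convexity gives $\overline W_Y\le\delta+C\|p_i(Y')-p_i(Y,S)\|_*$, as in the proof of Theorem~\ref{thm:main}. With \eqref{eq:f1} and \eqref{eq:f2} this proves the inequality. The choice $r_n=\sqrt{\eta(\delta_n)}$ shows that the condition is sufficient.

\emph{Necessity.} Suppose that the joint distance controls $\overline W_Y$, and let $r=r_n\to0$. The random set of erased indices has more than $n\sqrt r$ elements with probability at most $\sqrt r$. The mean squared error lies in $[0,1]$. So erasing some fixed set of at most $n\sqrt r$ indices raises it by at least $M(-r)-M(0)-\sqrt r$. The posterior given the remaining outcomes is a generator with $W\le q\sqrt r$. Since $|\pi-\pi'|^2\le2\,\TV(\pi,\pi')$, we obtain
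$$M(-r)-M(0)\le2\overline W_Y+\sqrt r\to0.$$

In the same way, measuring some fixed set of at most $n\sqrt r$ coordinates again lowers the error by at least $M(0)-M(r)-\sqrt r$. Let $S$ be these outcomes. Apply Lemma~\ref{lem:hall}, with $\phi$ the average total variation distance of the marginals and with the cells \eqref{eq:cells} for $k=\lceil nr^{1/4}+\sqrt n\rceil$. This gives generators with $W\to0$ and $2\overline W_Y\ge M(0)-M(r)-o(1)$. Hence $M(0)-M(r)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Write $M_s$ for the function $M$ at noise level $s$. Let $s_-<s<s_+$. We claim that for some $r>0$, depending only on the three matrices,
\begin{equation}\label{eq:sandwich}
M_{s_-}(0)\le M_s(r)\le M_s(-r)\le M_{s_+}(0).
\end{equation}
A positive stochastic matrix can be simulated after an erasure of small enough probability. This gives the last inequality, and the middle one is clear.

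For the first, we replace the channel one coordinate at a time and condition on the outputs of all other coordinates. Let $\pi$ be the conditional law of $f_i(X)$. For any real function of $X$, let $g(u)$ be its centered conditional expectation given $f_i(X)=u$, and put $v(u)=g(u)\pi(u)$. Observing $f_i(X)$ through a channel $V$ reduces the conditional variance of this function, on average, by
$$Q_V=\sum_y\frac{(vV)(y)^2}{(\pi V)(y)}.$$
Simulation after an erasure gives $Q_{\kappa_s}\le(1-\alpha)Q_{\kappa_{s_-}}$ for some $\alpha>0$. For two measurements with $\kappa_s$, positivity and linear independence give $Q\le C|v|^2\le C'Q_{\kappa_{s_-}}$. Hence the channel that measures a second time with probability $r$ has $Q\le(1-\alpha+C'r)Q_{\kappa_{s_-}}$. For $r\le\alpha/C'$, replacing it by $\kappa_{s_-}$ does not increase any mean squared error. This proves \eqref{eq:sandwich}.

The functions $s\mapsto M_s(0)$ are nondecreasing and bounded by $1$. By Helly's selection theorem they converge pointwise along a subsequence, and the limit has at most countably many discontinuities. At every other $s$, \eqref{eq:sandwich} gives $M_s(-r_n)-M_s(r_n)\to0$ whenever $r_n\to0$. Theorem~\ref{thm:fixed} completes the proof.
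\end{proof}

\end{document}
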